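# Bayes estimators that dominate the maximum likelihood estimator of a bounded normal mean for every radius and dimension

Claude

*Autonomous unpublished manuscript*

**Summary**

We estimate $\theta$ from $X\sim N_p(\theta,I_p)$ under squared error loss when $\|\theta\|\le m$. We prove that there is an absolute constant $k$ with the following property. For every $p\ge1$ and $m>0$, at most $k$ uniform distributions on spheres can be added to the prior density $(m^2-\|\theta\|^2)\exp(-p\|\theta\|^2/2m^2)$ so that the Bayes estimator improves on the maximum likelihood estimator, throughout the ball, by at least an absolute constant times $\min(m^2,p^2/m^2)$. No estimator achieves a larger order. The depths and weights of the spheres come from one finite list, which is shown to exist but is not computed. No sphere is needed when $m/p$ is small.

Priors made only of spheres require an unbounded number of them. We find the exact number for large $p$ when $m/\sqrt p$ is fixed and avoids explicit thresholds, and show that it is asymptotic to $m^2/4p$ when $\sqrt p\ll m\ll p$. Finally, one fixed function of the distance to the boundary is a prior density yielding dominance on every convex set, in any dimension, whose boundary is flat enough at the scale of the noise.

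*AMS subject classifications:* 62C10, 62C15, 62F15, 62F30, 62H12.

*Keywords and phrases:* Bayes estimators, convex constraints, dominance, maximum likelihood, multivariate normal, restricted parameters, uniform priors on spheres.

## 1. Introduction

Let $X\sim N_p(\theta,I_p)$, with $\theta$ known to lie in $\Theta(m)=\{\theta:\|\theta\|\le m\}$, and let $\mathcal R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. The maximum likelihood estimator $\delta_{\rm mle}(x)=(m\wedge\|x\|)x/\|x\|$ is inadmissible. Complete class theory guarantees that some Bayes estimator dominates it, but does not describe the prior. Finding such priors is a recurring problem for restricted parameter spaces (Marchand and Strawderman, 2004; van Eeden, 2006). The closest earlier results are the following.

**(i)** The uniform prior on the boundary of $\Theta(m)$ yields dominance when $m\le\sqrt p$ (Marchand and Perron, 2001).

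**(ii)** For $p\ge3$, Fourdrinier and Marchand (2010) characterize the single spheres whose uniform priors yield dominance. For large $p$, such a sphere exists only up to $m\approx1.656\sqrt p$.

The published results of this kind known to us all require $m=O(\sqrt p)$. Large balls pose a particular difficulty. The uniform prior on $\Theta(m)$ improves on $X$ (Hartigan, 2004), but for fixed $p$ and large $m$ its risk on the boundary is close to $p$, while that of $\delta_{\rm mle}$ is close to $p-1/2$. A dominating prior has to match this saving near the boundary without losing anything further inside.

We give one family of priors that succeeds for all $(m,p)$. Call a finitely supported measure $\sigma$ on $[0,\infty)$ a *layer*, with masses $b_j>0$ at *depths* $t_j$. Let $\omega_a$ be surface measure on the sphere of radius $a$. When all depths are less than $m$, define on $\Theta(m)$

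$$
\pi_\sigma(d\theta)\ \propto\ e^{-p\|\theta\|^2/(2m^2)}\Big\{\frac{m^2-\|\theta\|^2}{2m}\,d\theta+\sum_jb_j\,\omega_{m-t_j}(d\theta)\Big\}.\tag{1}
$$

These priors are proper, so their Bayes estimators are admissible. Our findings are as follows.

**(A)** One finite list of layers suffices for all $(m,p)$, and the resulting uniform reduction in risk has the best possible order (Theorem 1). The empty layer works for $m\le c_0p$, and one fixed layer works for $m\ge C_0p$.

**(B)** The density in (1) cannot be omitted: a prior made only of spheres needs at least a constant times $m^2/(m+p)$ of them. The constant $1.656$ in (ii) is the first of an explicit sequence of large $p$ thresholds (Theorem 2).

**(C)** A smoothed version of the fixed layer yields dominance for all convex constraints satisfying a dimension-free flatness condition (Theorem 3). This includes every convex body with a $C^1$ boundary once the noise is small.

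The main step is a convex variational problem on the half-line, whose solution we prove to have finitely many atoms (Section 2.2). We do not evaluate the layers or the absolute constants. Thus, outside the range $m\le c_0p$, the prior (1) is explicit up to a finite table of numbers that does not depend on $(m,p)$.

The number of spheres in a *least favourable* prior is a different question, for which Barletta and Dytso (2026) give lower bounds.

## 2. Main results

### 2.1. Preliminary results

Write $R=\|X\|$, $\lambda=\|\theta\|$ and $\|g\|_\lambda^2=E_\theta[g^2(R)]$. For $a\ge0$, put $\bar a=\sqrt{a^2+p}$. The vector $Z$ is $N_p(0,I_p)$, and $\phi,\Phi$ are the standard normal density and distribution function. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

Let $S(t)=Ee^{tU_1}$, with $U$ uniform on the unit sphere, and let $\rho=S'/S$. For an orthogonally invariant prior $\pi$ on $\Theta(m)$, the Bayes estimator is $\delta_\pi(X)=h_\pi(R)X/R$, where

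$$
h_\pi(r)=\frac d{dr}\log\int e^{-\|\theta\|^2/2}S(r\|\theta\|)\,\pi(d\theta).
$$

The sphere of radius $a$ gives $h_a(r)=a\rho(ar)$, which increases in $a$ and is at most $\min(a,a^2r/p)$. In general $h_\pi$ is nondecreasing and is a posterior average of the $h_a$, so $0\le h_\pi\le h_m$.

Let $h_{\rm mle}(r)=r\wedge m$, and let $\Delta(\lambda,h)$ be the risk of $h(R)X/R$ minus that of $\delta_{\rm mle}$. Conditioning on $R$ gives (see Fourdrinier and Marchand, 2010, Lemma 5)

$$
\Delta(\lambda,h)=\|h-h_\lambda\|_\lambda^2-\|h_{\rm mle}-h_\lambda\|_\lambda^2.\tag{2}
$$

If $M$ is the marginal density, then $\delta_\pi(x)=x+\nabla\log M(x)$. With $\nabla^2$ denoting the Laplacian, Stein's (1981) identity gives

$$
\mathcal R(\theta,\delta_\pi)=p+E_\theta D(X),\qquad D=\frac{2\nabla^2M}M-\frac{\|\nabla M\|^2}{M^2}.\tag{3}
$$

Since $ER^2=\bar\lambda^2$ and $\operatorname{Var}R\le1$, we have $0\le\bar\lambda-ER\le1/\bar\lambda$. Together with Gaussian concentration, this yields

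$$
E_\theta(R-\bar\lambda)^2\le2,\qquad P_\theta(|R-\bar\lambda|>t)\le Ce^{-t^2/4}.\tag{4}
$$

**Lemma 1.** *Let*

$$
H(a,r)=\sqrt{a^2+\frac{p^2}{4r^2}}-\frac p{2r},\qquad \ell(r)=r-\frac pr,\qquad W(r)=r\wedge m-\ell(r).
$$

*(a) For $r,r'\ge\sqrt p/2$, we have $|h_a(r)-H(a,r')|\le2+2|r-r'|$.*

*(b) For all $r\ge0$, we have $|h_\lambda(r)-\ell(\bar\lambda)|\le2+2|r-\bar\lambda|$.*

*(c) Uniformly in $h$, $p$ and $\lambda\le m$,*

$$
\|h-h_\lambda\|_\lambda=\|h-\ell(\bar\lambda)\|_\lambda+O(1),\qquad\|h_{\rm mle}-h_\lambda\|_\lambda=W(\bar\lambda)+O(1).
$$

**Proof.** For $p\ge2$, the bounds of Amos (1974) place $\rho(t)$ between the values of $t/(\nu+\sqrt{t^2+\nu^2})$ at $\nu=p/2$ and $\nu=p/2-1$. Hence $|h_a(r)-H(a,r)|\le1/r$. This also holds for $p=1$, where both $a\tanh(ar)$ and $H(a,r)$ lie in $[a-1/(2r),a]$. Since $|\partial_rH|\le p/(2r^2)$, part (a) follows.

Next, $H(\lambda,\bar\lambda)=\lambda^2/\bar\lambda=\ell(\bar\lambda)$, which gives (b) for $r\ge\sqrt p/2$. For smaller $r$, the left side of (b) is at most $\lambda\le2|r-\bar\lambda|$. Part (c) follows from (b) and (4). $\square$

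For $\|x\|=r$, the density of $\|x+Z\|$ at $a$ is

$$
q(a,r)=\mathrm{const}_p\;a^{p-1}e^{-(a^2+r^2)/2}S(ar).
$$

This is also the marginal density at $x$ generated by $\omega_a$.

**Lemma 2.** *(a) For $j=0,1,2$, we have $|\partial_r^jq(a,r)|\le Ce^{-c(a-\bar r)^2}$.*

*(b) If $m\to\infty$ and $p/(2m)\to\kappa<\infty$, then $q(m-t,m+\kappa-y)\to\phi(y-t-2\kappa)$ locally uniformly in $(t,y)$, together with all derivatives.*

**Proof.** The Taylor coefficients of $S$ are nonnegative, so for complex $z,z'$,

$$
|q(z,z')|\le e^{(\operatorname{Im}z)^2+(\operatorname{Im}z')^2}q(|z|,|z'|).\tag{5}
$$

The mean value property on the disc $|z-a|<1$ gives $q(a,r)\le CP(|\,\|x+Z\|-a|<1)$. Now (4) proves (a) for $j=0$, and (5) with Cauchy's estimates proves it for $j=1,2$.

For (b), if $r=m+O(1)$, then $\|x+Z\|-r$ converges in law to $N(\kappa,1)$. By (a) and (5), the entire functions in (b) are locally uniformly bounded on $\mathbb C^2$. Montel's theorem turns the convergence in law into the stated convergence. $\square$

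### 2.2. A limiting problem on the half-line

Let $Y\sim N(t,1)$ with $t\ge0$, and write $\mathfrak r(t,\xi)=E_t(\xi(Y)-t)^2$. Fix $\kappa\ge0$; constants in this subsection may depend on $\kappa$. Near the boundary of a large ball with $p/(2m)\approx\kappa$, the estimator $\delta_{\rm mle}$ will be seen to act as

$$
e_\kappa(y)=\max(y-2\kappa,-\kappa).
$$

For a measure $\sigma$ on $[0,\infty)$, let $\xi_\sigma$ be the posterior mean under the prior $t\,dt+\sigma$. Its marginal density is $n=n_0+n_\sigma$, where

$$
n_0(y)=y\Phi(y)+\phi(y),\qquad n_\sigma(y)=\int\phi(y-t)\,\sigma(dt).
$$

The empty layer gives $\xi_0(y)=y+\Phi(y)/n_0(y)$, which equals $y+1/y$ up to an exponentially small term as $y\to\infty$. By Stein's identity,

$$
B(t):=\mathfrak r(t,e_\kappa)-\mathfrak r(t,\xi_0)=4\kappa^2+(1+o(1))\,t^{-2}\qquad(t\to\infty).\tag{6}
$$

Thus $\xi_0$ is better than $e_\kappa$ for large $t$, and the role of $\sigma$ is to correct it for small $t$. Put $w(t)=(1+t)^{-2}$.

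We first construct an improvement that need not be Bayes. The use of a sign-changing perturbation for $\kappa=0$ goes back to Shao and Strawderman (1996).

**Lemma 3.** *There are $\eta_\kappa>0$ and an estimator $\xi_*$ such that $g_*=\xi_*-\xi_0$ is bounded, $g_*(y)=O(y^{-2})$ as $y\to\infty$, and*

$$
\mathfrak r(t,\xi_*)\le\mathfrak r(t,e_\kappa)-\eta_\kappa w(t)\qquad\text{for all }t\ge0.
$$

**Proof.** Suppose $\kappa=0$. Let $\zeta(y)=y^4(\frac15-y)^4$ on $[0,\frac15]$ and $\zeta=0$ elsewhere. Set $g=e^{y^2/2}(\zeta''+2\zeta'+5\zeta)$. Integration by parts gives

$$
G(t):=E_tg(Y)=\phi(t)Q(t)\int e^{ty}\zeta(y)\,dy,\qquad Q(t)=4+(t-1)^2.
$$

Treating $t\le1$ and $t\ge1$ separately shows that $t-Q'/Q\ge2/5$. Hence $G'\le-G/5$. Also $G\ge c\phi$, and $E_tg^2\le CG$ because $g^2\le C\zeta$.

Take $\xi_*=y^++\tau g+k$, where $k(y)=1/(L+y^+)$. Stein's identity and the inequality $(\tau g+k)^2\le3\tau^2g^2+\frac32k^2$ give, for $L\ge1$,

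$$
\mathfrak r(t,\xi_*)-\mathfrak r(t,e_0)\le-\Big(\frac{2\tau}5-C\tau^2\Big)G(t)+\frac CL\phi(t)-\frac12E_t[k^2;Y>0].
$$

Choose $\tau$ small and then $L$ large, so that the first two terms have a negative sum. The last term is at most a negative constant times $w(t)$.

Suppose $\kappa>0$. The estimator $e_\kappa^+=(y-2\kappa)^+$ improves on $e_\kappa$ by at least $\kappa^2P_t(Y<\kappa)$. Take $\xi_*=e_\kappa^++k$, where

$$
k(y)=\min\{\tau+\tau^2y^+,\ 2\kappa+(\kappa^{-1}+y^+)^{-1}\}.
$$

For small $\tau$ we have $\tau\le k\le3\kappa$ and $k'\le\tau^2$, and $k\le2\tau$ on $y\le2\kappa$. Therefore

$$
\begin{aligned}
\mathfrak r(t,\xi_*)-\mathfrak r(t,e_\kappa^+)&=E_t[2k'+k(k-4\kappa)+2k(2\kappa-Y)^+]\\
&\le\tau\{-\kappa/2+4E_t(2\kappa-Y)^+\}.
\end{aligned}
$$

This is at most $-\kappa\tau/4$ beyond some $t_0$ that does not depend on $\tau$. On $[0,t_0]$, it is less than $\frac12\kappa^2P_t(Y<\kappa)$ when $\tau$ is small.

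In both cases $\xi_*(y)=y+1/(y+\mathrm{const})$ for large $y$, and $\xi_*$ is constant for $y\le0$. The claims about $g_*$ follow. $\square$

**Proposition 1.** *Fix $0<\eta<\min(\eta_\kappa,1/2)$. Among nonnegative measures with $\int w\,d\sigma<\infty$, the convex functional*

$$
\mathcal E(\sigma)=\int(B-\eta w)\,d\sigma+J(\sigma),\qquad J(\sigma)=\int(\xi_\sigma-\xi_0)^2\,n\,dy,
$$

*has a minimizer $\sigma_\kappa^*$. It has finite support, and*

$$
\mathfrak r(t,\xi_{\sigma_\kappa^*})\le\mathfrak r(t,e_\kappa)-\eta w(t)\qquad\text{for all }t\ge0.\tag{7}
$$

**Proof.** Write $g=\xi_\sigma-\xi_0=A/n$, where $A(y)=\int(t-\xi_0(y))\phi(y-t)\,\sigma(dt)$. Then $J=\int A^2/n$, which is convex in $\sigma$.

**(I) Existence.** We have

$$
J(\sigma)\ge\int(2g_*A-g_*^2n)\,dy=\int\{\mathfrak r(t,\xi_0)-\mathfrak r(t,\xi_*)\}\,d\sigma-\int g_*^2n_0\,dy.
$$

The decay of $g_*$ makes these integrals absolutely convergent. By Lemma 3,

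$$
\mathcal E(\sigma)\ge(\eta_\kappa-\eta)\int w\,d\sigma-C.
$$

A minimizing sequence therefore has $\int w\,d\sigma$ bounded. It has a vaguely convergent subsequence, along which $A$ and $n$ converge pointwise. By (6), $B-\eta w\ge w/4$ outside a compact set. Fatou's lemma now shows that the limit $\sigma$ is a minimizer, with $J(\sigma)<\infty$. Constants below may depend on this $\sigma$.

**(II) A first tail bound.** Let $u=n_\sigma/n_0$. Then $g=u'/(1+u)$ and $J=4\int n_0\{(\sqrt{1+u})'\}^2dy$. Put $z(s)=\sqrt{1+u(e^s)}-1$. Since $n_0(y)\ge y$,

$$
\int_0^\infty z'(s)^2\,ds\le J/4,\qquad\int_0^\infty z(s)\,ds\le\int_1^\infty\frac{n_\sigma(y)}{y^2}\,dy\le C\int w\,d\sigma.
$$

So $z$ is uniformly continuous and integrable, and $u(y)\to0$ as $y\to\infty$. Hence $\sigma([t,t+1])=o(t)$, and

$$
V(y):=\int(1+|t-y|)^7\phi(y-t)\,\sigma(dt)=o(n(y)).\tag{8}
$$

For $y\ge0$ we have $|g|\le CV/n$. For $y\le0$, both posterior means lie in $[0,C]$ by monotonicity. Thus $g$ is bounded.

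**(III) First-order conditions.** Put

$$
G(t)=\mathfrak r(t,\xi_0)-\mathfrak r(t,\xi_\sigma)=E_t[2g(t-\xi_0)-g^2].
$$

Consider $\sigma+\tau\sigma'$, where either $\sigma'$ is a point mass and $\tau\ge0$, or $\sigma'$ is the restriction of $\sigma$ to a bounded interval and $|\tau|<1$. In both cases $J$ stays finite and its integrand is convex in $\tau$. We may therefore differentiate under the integral, and the derivative of $J$ at $0$ is $\int G\,d\sigma'$. Minimality gives

$$
B-\eta w+G\ge0\ \text{ on }[0,\infty),\quad\text{with equality on }\operatorname{supp}\sigma.\tag{9}
$$

The inequality in (9) is (7).

**(IV) Finite support.** We use a weighted energy estimate in the manner of Agmon (1982). For $T\ge1$, let $\chi(t)=(1+t)^4(1+t/T)^{-6}$, which is $\sigma$-integrable. No constant below depends on $T$. Since $|\chi'/\chi|\le4/(1+t)$,

$$
|\chi(t)-\chi(y)|\le4\chi(y)\frac{(1+|t-y|)^6}{1+y}\qquad(t,y\ge0).
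$$

We have $\int\chi G\,d\sigma=\int I(y)\,dy$, where

$$
I(y)=\int\chi(t)\{2g(y)(t-\xi_0(y))-g(y)^2\}\phi(y-t)\,\sigma(dt).
$$

Replacing $\chi(t)$ by $\chi(y)$ produces $\chi(2g^2n-g^2n_\sigma)\ge\chi g^2n$. Hence, for $y\ge0$,

$$
I\ge\chi\Big\{g^2n-\frac{C|g|V}{1+y}\Big\}\ge-C\chi w\frac{V^2}n.
$$

Also $\int_0^\infty\chi wV\,dy\le C\int\chi w\,d\sigma$. By (8), we can therefore choose $y_0$, independent of $T$, with

$$
\int_{y_0}^\infty I\,dy\ge-\frac18\int\chi w\,d\sigma.
$$

Moreover $\int_{-\infty}^{y_0}|I|\,dy\le C$, because $\chi\le(1+t)^4$ and $P_t(Y\le y_0)$ has Gaussian decay.

Now integrate the equality in (9) against $\chi\,d\sigma$, and recall that $B-\eta w\ge w/4$ for large $t$. We obtain $0\ge\frac18\int\chi w\,d\sigma-C$. Letting $T\to\infty$ gives $\int(1+t)^2d\sigma<\infty$.

It follows that $V=O(y^{-2})$, $g=O(y^{-3})$ and $G=O(t^{-3})$. So $B-\eta w+G>0$ for large $t$. This function is real analytic on $(-1,\infty)$, and thus has finitely many zeros in $[0,\infty)$. By (9), these contain the support of $\sigma$. $\square$

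### 2.3. Risk comparisons for all radii and dimensions

Let $\Gamma(m,p)=\min(m^2,p^2/m^2)$, $\beta=p/m^2$ and $v=1/(1+\beta)=m^2/\bar m^2$. The Gaussian factor in (1), taken alone, has posterior $N_p(vx,vI_p)$. Under this law,

$$
E(m^2-\|\theta\|^2)=v^2(\bar m^2-r^2),\qquad r=\|x\|.\tag{10}
$$

We treat three ranges of $(m,p)$ in turn.

**Lemma 4.** *Fix a layer $\sigma$ and let $\pi=\pi_\sigma$. Suppose that $m\to\infty$ and $p/(2m)\to\kappa<\infty$.*

*(a) There is $T=T(\kappa,\sigma)$ such that, eventually, $\Delta(\lambda,h_\pi)\le-p^2/\bar m^2$ for all $\lambda\le m-T$.*

*(b) Locally uniformly in $t\ge0$, we have $\Delta(m-t,h_\pi)\to\mathfrak r(t,\xi_\sigma)-\mathfrak r(t,e_\kappa)$.*

**Proof.** Constants depend only on $\kappa$ and $\sigma$. Put $a_j=m-t_j$ and $f(a)=\frac{m^2-a^2}{2m}e^{\beta(m^2-a^2)/2}$. Up to a factor, the marginal density is

$$
M(r)=\int_0^mf(a)q(a,r)\,da+\sum_jb_je^{\beta(m^2-a_j^2)/2}q(a_j,r).
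$$

**(a)** By (10),

$$
M_0(r):=\int_0^\infty f(a)q(a,r)\,da=v^{p/2+2}\,\frac{\bar m^2-r^2}{2m}\exp\Big\{\frac{p(\bar m^2-r^2)}{2\bar m^2}\Big\}.
$$

Since $p\beta$ is bounded, $M_0(r)\ge c(\bar m-r)$ for $r\le\bar m$. Substituting $M_0$ for $M$ in (3) gives, for $r<\bar m$,

$$
D_0=-\frac{4r^2}{(\bar m^2-r^2)^2}-\frac{4p}{\bar m^2}-\frac{p^2}{\bar m^2}\Big(2-\frac{r^2}{\bar m^2}\Big)\le-\frac4{9(\bar m-r)^2}-\frac{p^2}{\bar m^2}.\tag{11}
$$

For the inequality, use the first term when $r\ge\bar m/2$ and the second otherwise.

For $a\ge m$ we have $|f(a)|\le C(1+a-m)^2$, and for $r\le m$ we have $m-\bar r\ge(m-r)/3-C$. By Lemma 2(a), $M-M_0$ and its first two derivatives are $O(e^{-c(m-r)^2})$ on $[0,m]$.

The same bound holds for the term $(p-1)(M-M_0)'/r$ of the Laplacian. This is clear for $r\ge m/2$. For $r\le m/2$, use $(M-M_0)'(0)=0$ and $p\le C(m-r)$. Since $M_0'/M_0$ and $D_0$ are bounded on $[0,m-1]$, there is $T_0$ such that

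$$
|h_\pi(r)-r|\le C,\qquad D\le D_0+Ce^{-c(m-r)^2}\qquad(r\le m-T_0).\tag{12}
$$

For $r\ge m-T_0$, monotonicity gives $m-C\le h_\pi\le m$. On this range $\int h_\pi'\,dr\le C$, and

$$
D=2(h_\pi'-1)+2(p-1)\frac{h_\pi-r}r+(h_\pi-r)^2\le2h_\pi'+C(1+|r-m|)^2.
$$

As $R$ has density $q(\cdot,\lambda)$, Lemma 2(a) bounds the contribution of this range to $E_\theta D$ from above by $Ce^{-c(m-\lambda)^2}$. Likewise,

$$
\mathcal R(\theta,\delta_{\rm mle})-p=E_\theta\Big[(R-m)^2-2-2(p-1)\frac{R-m}R;\,R>m\Big]\ge-Ce^{-c(m-\lambda)^2}.
$$

Finally, $P_\theta(|R-\bar\lambda|\le2)\ge1/2$ and $\bar m-\bar\lambda\le m-\lambda$. With (11) and (12), we obtain for large $m-\lambda$

$$
\Delta(\lambda,h_\pi)\le-\frac{p^2}{\bar m^2}-\frac c{(m-\lambda)^2}+Ce^{-c(m-\lambda)^2},
$$

which proves (a).

**(b)** Put $r=m+\kappa-y$. By Lemma 2 and dominated convergence,

$$
M(r)\to\int e^{2\kappa t}\phi(y-t-2\kappa)\,\{t\,dt+\sigma(dt)\}=e^{2\kappa y-2\kappa^2}n(y),
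$$

locally uniformly in $y$, and the first derivatives converge as well. Since $h_\pi=r+M'/M$ and $h_\lambda=r+\partial_r\log q(\lambda,r)$, we have

$$
m-\kappa-h_\pi(r)\to\xi_\sigma(y),\qquad m-\kappa-h_{m-t}(r)\to t,\qquad m-\kappa-h_{\rm mle}(r)=e_\kappa(y).
$$

For bounded $t$, all three quantities are $O(1+|y|)$, by the bounds on $h_\pi$ above and Lemma 1(b). When $\lambda=m-t$, the law of $m+\kappa-R$ converges to $N(t,1)$, with uniformly Gaussian tails. The same holds along any convergent sequence of values of $t$, so (2) gives (b). $\square$

**Lemma 5.** *There are $c_0,c>0$ such that, for $m\le c_0p$, the prior $\pi$ given by (1) with the empty layer satisfies $\Delta(\lambda,h_\pi)\le-c\,\Gamma(m,p)$ for all $\lambda\le m$.*

**Proof.** It suffices to show that every sequence with $p/m\to\infty$ has a subsequence along which the bound holds for some $c>0$.

Suppose first that $m/\sqrt p\to0$. Then $h_\pi$ and $h_\lambda$ are at most $m^2r/p$, so their norms are at most $m^2\bar m/p=o(m)$. Also $P_\theta(R\ge m)\ge P(\|Z\|\ge m)\to1$. By (2), $\Delta=-(1+o(1))m^2$ uniformly in $\lambda$.

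Otherwise we may assume that $m/\sqrt p$, and hence $v$, is bounded below. Constants may depend on this bound. The posterior is $N_p(vx,vI_p)$ reweighted by $(m^2-\|\theta\|^2)^+$. For $r<\bar m$, this weight has mean at least $v^2(\bar m^2-r^2)$ by (10), and variance at most $\operatorname{Var}\|\theta\|^2\le6v^2\bar m^2$. The Cauchy–Schwarz inequality gives

$$
|h_\pi(r)-vr|\le\frac C{\bar m-r}\qquad(r<\bar m).\tag{13}
$$

For $r\ge\bar m-1$, we have $h_\pi(\bar m-1)\le h_\pi(r)\le h_m(r)$. Since $\ell(\bar m)=v\bar m$, Lemma 1(b) and (13) give

$$
|h_\pi(r)-vr|\le C\{1+(r-\bar m)^+\}\qquad(r\ge0).\tag{14}
$$

If $\bar\lambda\le m/2$, then (4), (13) and (14) give $\|h_\pi-vr\|_\lambda\le C/m$, while $\|vr-h_\lambda\|_\lambda\le C\sqrt p$ by Lemma 1. Thus the risks of $\delta_\pi$ and $vX$ differ by $O(1)$. Moreover,

$$
\mathcal R(\theta,vX)\le p-\frac{p^2}{\bar m^2},\qquad\mathcal R(\theta,\delta_{\rm mle})\ge p-E_\theta[\|X-\theta\|^2;R>m]=p-o(1).
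$$

Since $p^2/\bar m^2\to\infty$, the bound follows for these $\lambda$.

If $\bar\lambda>m/2$, note that $v\bar\lambda\ge\ell(\bar\lambda)$. Lemma 1(c) and (14) give

$$
\|h_{\rm mle}-h_\lambda\|_\lambda-\|h_\pi-h_\lambda\|_\lambda\ge(\bar\lambda\wedge m)-v\bar\lambda-C\ge\frac{pm}{2\bar m^2}-C\ge\frac{cp}m.
$$

By (2), $\Delta\le-c^2p^2/m^2$. $\square$

The next argument uses a least favourable prior for the difference in risks, an idea found in Kempthorne (1988).

**Lemma 6.** *For each fixed $(m,p)$, there is a layer $\sigma$ with $\sup_{\lambda\le m}\Delta(\lambda,h_{\pi_\sigma})<0$. For this layer, the supremum stays below a negative constant for all nearby radii.*

**Proof.** Identify an invariant prior with the law $\mu$ of $\|\theta\|$, and set

$$
F(\mu)=\int\|h_\mu-h_{\rm mle}\|_\lambda^2\,\mu(d\lambda)=-\min_h\int\Delta(\lambda,h)\,\mu(d\lambda).
$$

The functional $F$ is weakly continuous. It is positive because $h_\mu$ is analytic and $h_{\rm mle}$ has a corner. Let $\mu_*$ minimize it, and let $\mu_\tau$ be its mixture with a mass $\tau$ at $\lambda$. Then

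$$
-F(\mu_*)\ge-F(\mu_\tau)\ge-(1-\tau)F(\mu_*)+\tau\Delta(\lambda,h_{\mu_\tau}).
$$

Rearranging and letting $\tau\downarrow0$ gives $\Delta(\lambda,h_{\mu_*})\le-F(\mu_*)<0$ for every $\lambda\le m$. The priors (1) are weakly dense among invariant priors, and $\sup_\lambda\Delta$ is jointly continuous in the prior and the radius. Both claims follow. $\square$

**Theorem 1.** *There are absolute constants $c_0,C_0,c_1>0$ and a finite list $\mathcal L$ of layers with the following properties.*

*(a) For every $p\ge1$ and $m>0$, some $\sigma\in\mathcal L$ with depths less than $m$ satisfies*

$$
\mathcal R(\theta,\delta_{\pi_\sigma})\le\mathcal R(\theta,\delta_{\rm mle})-c_1\min(m^2,p^2/m^2)\qquad\text{for all }\theta\in\Theta(m).
$$

*(b) For $m\le c_0p$, the empty layer may be used. For $m\ge C_0p$, the layer $\sigma_0^*$ may be used, and the reduction in risk is everywhere at least $p^2/(m^2+p)$.*

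*(c) For every estimator, there is $\theta\in\Theta(m)$ at which the reduction in risk relative to $\delta_{\rm mle}$ is at most*

$$
\min(m^2,4j_p^2/m^2)\le10\min(m^2,p^2/m^2),
$$

*where $j_p$ is the first positive zero of the Bessel function $J_{p/2-1}$.*

**Proof.** Apply Lemma 4 with $\sigma=\sigma_\kappa^*$. By (7), each $\kappa\ge0$ has a neighbourhood $U_\kappa$ and constants $m_\kappa,c_\kappa>0$ such that

$$
\sup_{\lambda\le m}\Delta(\lambda,h_{\pi_\sigma})\le-\min(c_\kappa,p^2/\bar m^2)\quad\text{when }p/(2m)\in U_\kappa,\ m\ge m_\kappa.\tag{15}
$$

The case $\kappa=0$ and Lemma 5 give (b).

Cover $[0,1/(2c_0)]$ by finitely many $U_\kappa$, including $U_0$, and let $m_*$ be the largest of the corresponding $m_\kappa$. Lemma 5 and (15) then give (a), with finitely many layers, except on the compact set $\{(m,p):c_0p\le m\le m_*\}$. Finitely many of the neighbourhoods in Lemma 6 cover this set, which proves (a).

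For (c), note first that $\mathcal R(0,\delta_{\rm mle})\le m^2$. Next, following the idea of Bickel (1981), take as prior density the square of the normalized first Dirichlet eigenfunction of $\Theta(m)$. Its Fisher information is $4j_p^2/m^2$. The Bayes risk equals $p$ minus the Fisher information of the marginal density (Brown, 1971), and convolution does not increase Fisher information. So the Bayes risk is at least $p-4j_p^2/m^2$, whereas $\mathcal R(\theta,\delta_{\rm mle})\le p$. The test function $1-\|\theta\|^2$ on the unit ball gives $j_p^2\le p(p+4)/2$, whence $4j_p^2\le10p^2$. $\square$

### 2.4. Priors made only of spheres

Let $N(m,p)$ be the smallest number of radii in $[0,m]$ for which some mixture of the corresponding uniform distributions yields a Bayes estimator dominating $\delta_{\rm mle}$. It is finite by the proof of Lemma 6. We study it through posterior medians.

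**Lemma 7.** *If $a$ is a posterior median of $\|\theta\|$ given $R=r\ge1$, then*

$$
h_\pi(r-1)-\log2\le h_a(r)\le h_\pi(r+1)+\log2.
$$

**Proof.** The logarithmic derivative in $s$ of $\pi(\|\theta\|\le a\mid R=s)$ is at most $h_a(s)-h_\pi(s)$. Integrate over $[r-1,r]$ and use the monotonicity of $h_a$ and $h_\pi$ to get the first inequality. For the second, the logarithmic derivative of $\pi(\|\theta\|\ge a\mid R=s)$ is at least $h_a(s)-h_\pi(s)$; integrate over $[r,r+1]$. $\square$

For a finite set $A\subset[0,m]$, put $\varrho_A(r)=\min_{a\in A}|H(a,r)-\ell(r)|$. On $I=[\sqrt p,\bar m]$, the functions $\ell$, $W$ and $\varrho_A$ have Lipschitz constants at most $3$, and $0<W\le p/r$.

**Lemma 8.** *(a) If a prior with radii in $A$ yields dominance, then $\varrho_A\le(1+2T^{-2})W+CT$ on $I$, for every $T\ge2$ with $2T+2\le\bar m-\sqrt p$.*

*(b) There is an absolute constant $C_1$ such that, if $\varrho_A\le W-C_1$ on $I$, then some prior with radii in $A$ yields dominance.*

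**Proof.** **(a)** Lemma 1(c) gives $\|h_\pi-\ell(\bar\lambda)\|_\lambda\le W(\bar\lambda)+C$. By (4), $|R-\bar\lambda|\le T$ with probability at least $1-2T^{-2}$. Since $h_\pi$ is monotone, both $h_\pi(\bar\lambda-T)-\ell(\bar\lambda)$ (when $\bar\lambda\ge T$) and $\ell(\bar\lambda)-h_\pi(\bar\lambda+T)$ are at most $(1+2T^{-2})(W(\bar\lambda)+C)$.

Use these bounds with $\bar\lambda=r+T+1$ and $\bar\lambda=r-T-1$ respectively, and take a posterior median in $A$. Lemmas 7 and 1(a) give the claim at distance at least $T+1$ from the ends of $I$. The Lipschitz bounds extend it to $I$.

**(b)** The hypothesis forces $\sqrt p\ge C_1$, and we take $C_1\ge2$. The ratio $H(a,r)/r$ is nonincreasing in $r$, while $\ell(r)/r$ is increasing. Hence the radius attaining $\varrho_A(r)$ can be chosen nondecreasing in $r$. Extend it by constants outside $I$, and say that it equals $a_j$ on $(r_{j-1},r_j)$, where $a_1<\dots<a_k$, $r_0=0$ and $r_k=\infty$.

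Let $F_j$ be the closed set of weight vectors on $a_1,\dots,a_k$ for which $a_j$ is a posterior median throughout this interval. Given any weight vector, take the first index $j$ of positive weight with $\pi(\|\theta\|\le a_j\mid R=r_j)\ge1/2$; for $j=k$ this condition is automatic. The posterior law of $\|\theta\|$ increases stochastically with $r$, so the vector lies in $F_j$. The Knaster–Kuratowski–Mazurkiewicz lemma therefore gives a weight vector in all the $F_j$.

For this prior, apply Lemma 7 at $r\pm1$, and then Lemma 1(a) and the Lipschitz bounds. We obtain, for $r\ge\bar\lambda/2+1$,

$$
|h_\pi(r)-\ell(\bar\lambda)|\le\varrho_A(\bar\lambda)+C(1+|r-\bar\lambda|).
$$

The bound also holds for smaller $r$, since then $0\le h_\pi(r)\le h_\pi(\bar\lambda)$ and $\ell(\bar\lambda)\le2(1+|r-\bar\lambda|)$. Thus $\|h_\pi-h_\lambda\|_\lambda\le\varrho_A(\bar\lambda)+C$. For large $C_1$, dominance follows from (2) and Lemma 1(c). $\square$

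The function appearing in Theorem 2 of Fourdrinier and Marchand (2010) can be written as

$$
\gamma(d)=\frac{y_d(y_d+1)}{1+d^2},\qquad y_d=2d^2-d\sqrt{1+d^2}.
$$

On $[1,\infty)$, both $y_d$ and $y_d/(1+d^2)$ increase. So $\gamma$ increases from $\gamma(1)<2$ to infinity. Also $\gamma(d)<d^2$, because $y_d<d^2$. Define

$$
u_1^*=2,\qquad u_{k+1}^*=\Psi(u_k^*),\qquad\Psi(u)=\tfrac12\big\{u+5+\sqrt{(u+3)^2-8}\big\}.
$$

Let $d_0=0$, and for $k\ge1$ let $d_k>1$ solve $\gamma(d_k)=u_k^*$.

**Theorem 2.** *(a) For all $(m,p)$, we have $N(m,p)\ge c\,m^2/(m+p)$.*

*(b) If $d_{k-1}<d<d_k$, then $N(d\sqrt p,p)=k$ for all large $p$.*

*(c) If $m/\sqrt p\to\infty$ and $m/p\to0$, then $N(m,p)\sim m^2/(4p)$.*

**Proof.** **(a)** We may assume that $m^2/(m+p)$ is large. Since $0\le a-H(a,r)\le p/(2r)$, Lemma 8(a) with $T=2$ places a radius within $C(1+p/m)$ of every $r\in[\bar m/2,\bar m]$. This proves (a).

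For (b) and (c), let $d=m/\sqrt p$. By result (i) of the Introduction, we may assume $d\ge1$. Rescale by $x=r^2/p\in[1,1+d^2]$, $u=a^2/p\in[0,d^2]$ and $z=r(H-\ell)/p$. Then $z\ge1-x$, and

$$
u=\frac{(x-1+z)(x+z)}x=x-1+z\Big(2+\frac{z-1}x\Big).\tag{16}
$$

Also $rW/p$ becomes $W_d(x)=\min(x,d\sqrt x)-x+1$, which lies in $[\sqrt2-1,1]$. Fix a small $\iota>0$. Since $\bar m/p\to0$, Lemma 8 shows that, eventually, having $\min_u|z|\le W_d(x)+\iota$ for all $x$ is necessary, and having $\min_u|z|\le W_d(x)-\iota$ for all $x$ is sufficient.

**(b)** By (16), the condition $|z|\le W_d(x)$ is equivalent, for $u\le d^2$, to

$$
L(x)\le u\le x+1,\qquad L(x)=\frac{y(y+1)}x,\quad y=\max(0,\,x-2,\,2x-2-d\sqrt x).\tag{17}
$$

The function $L$ is nondecreasing, and $L(1+d^2)=\gamma(d)$. For $x\le d^2$, it vanishes when $x\le2$; otherwise $L(x)=x-3+2/x$ and $\Psi(L(x))=x+1$.

Suppose $n$ radii suffice for infinitely many $p$. Passing to a limit gives $u_1\le\dots\le u_n\le d^2$ meeting every interval (17). Taking $x=1$ gives $u_1\le u_1^*$. If $j<n$ and $u_j\le u_j^*$, then $u_{j+1}\le u_{j+1}^*$. Indeed, this is trivial when $u_{j+1}^*\ge d^2$, and otherwise follows by letting $x\downarrow u_{j+1}^*-1$. Taking $x=1+d^2$ now gives $\gamma(d)\le u_n^*$, so $n\ge k$.

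Conversely, since $\gamma(d)<u_k^*$, we can choose positive $u_1<2$ and $u_{j+1}<\Psi(u_j)$ with $u_k>\gamma(d)$. Replace each $u_j$ by $u_j\wedge d^2$. For each $x$, the first $u_j$ exceeding $L(x)$ is less than $x+1$. This is clear if $j=1$ or $x\ge d^2$; otherwise $u_j<\Psi(u_{j-1})\le\Psi(L(x))=x+1$. So $\min_u|z|<W_d(x)$ for all $x$, and compactness supplies the margin $\iota$.

**(c)** By (16), the necessary condition places a value of $u$ within $2(1+\iota)+O(1/x)$ of every $x-1$. Hence $N\ge(1-o(1))d^2/\{4(1+\iota)\}$.

For the upper bound, take a grid of mesh $4(1-2\iota)$ on $[0,d^2]$, including both ends. By (16), it meets the sufficient condition for $x_\iota\le x\le d^2$, where $x_\iota$ depends only on $\iota$. Equation (16) also gives $|z|\le|u-x+1|$. The remaining $x$ are therefore handled by adding a grid of mesh $1/4$ on $[0,x_\iota]\cup[d^2-1,d^2]$. Let $\iota\to0$. $\square$

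### 2.5. Illustrations

**Example 1.** *(A fixed average signal to noise ratio)* The first thresholds in Theorem 2 are

$$
d_1\approx1.656,\qquad d_2\approx2.536,\qquad d_3\approx3.199,\qquad d_4\approx3.754.
$$

Thus, for large $p$, the constraint $\|\theta\|^2/p\le9$ calls for exactly three spheres. By Theorem 1(b), the density in (1) alone yields dominance under any fixed bound on $\|\theta\|^2/p$, once $p$ is large.

**Example 2.** *(Large parameter spaces)* The spheres in (1) cannot be dropped when $m/p\to\infty$. Indeed $\xi_0(y)>y^+$, so $\mathfrak r(0,\xi_0)>\mathfrak r(0,e_0)$, and Lemma 4(b) shows that the empty layer fails on the boundary. With the layer $\sigma_0^*$, the uniform reduction in risk is at least $p^2/(m^2+p)$. Since $j_p\sim p/2$, this is asymptotically the largest possible, constant included, as $p\to\infty$ with $m\ge C_0p$.

## 3. A universal prior for convex constraints

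Now let $\theta$ lie in a closed convex set $K\ne\mathbb R^p$ with nonempty interior. Then $\delta_{\rm mle}$ is the projection onto $K$. Let $s$ be the signed distance to $\partial K$, positive inside. This function is concave and $1$-Lipschitz, and $\|\nabla s\|=1$ almost everywhere. We measure flatness at the scale of the noise by

$$
\varepsilon(K)=\sup_{b\in\partial K}|E\,s(b+2Z)|,
$$

which vanishes for a half-space.

**Lemma 9.** *There is a smooth function $\psi\ge0$, with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t$ for large $t$, such that the posterior mean $\xi_\psi$ under the prior $\psi(t)\,dt$ satisfies $\mathfrak r(t,\xi_\psi)<\mathfrak r(t,e_0)$ for all $t\ge0$.*

**Proof.** Approximate $t\,dt+\sigma_0^*$ weakly by smooth densities of this form, all equal to $t$ beyond one fixed point. Uniformly along the approximation, $\xi_\psi-\xi_0$ is bounded and is $O(e^{-cy^2})$ for $y\ge0$. By (6), the required inequality holds beyond a fixed $T$. On $[0,T]$ the risks converge uniformly to $\mathfrak r(t,\xi_{\sigma_0^*})$, and (7) applies. $\square$

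**Theorem 3.** *Fix $\psi$ as in Lemma 9. There are constants $\varepsilon_0,c_2>0$, independent of $p$ and $K$, with the following property. If $\varepsilon(K)\le\varepsilon_0$, then the generalized Bayes estimator $\delta_\psi$ for the prior density $\psi(s(\theta))$ satisfies*

$$
\mathcal R(\theta,\delta_\psi)\le\mathcal R(\theta,\delta_{\rm mle})-\frac{c_2}{(1+s(\theta))^2}\qquad\text{for all }\theta\in K.
$$

*For compact $K$, the prior is proper and $\delta_\psi$ is admissible.*

**Proof.** Write $\varepsilon=\varepsilon(K)\le1$. Constants depend only on $\psi$.

**(I) Moment bounds.** Let $t=s(x)$. Unless $K$ is a half-space, each of its points lies on a chord with ends in $\partial K$ (Rockafellar, 1970, Theorem 18.4). Concavity then gives $Es(x+2Z)\ge-\varepsilon$ on $K$, and this is immediate for a half-space. By the Lipschitz property, $Es(x+2Z)\ge-\varepsilon-t^-$ for every $x$, where $t^-=\max(-t,0)$. Using concavity again,

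$$
(t-1)/2\le M_0(x):=Es(x+Z)\le t\qquad(x\in K).\tag{18}
$$

The variable $\Xi=\langle Z,\nabla s(x+Z)\rangle$ lies between $s(x+2Z)-s(x+Z)$ and $s(x+Z)-s(x)$. Gaussian concentration therefore gives $(E\Xi^4)^{1/4}\le C(1+|t|)$ for every $x$. With $s$ and $\nabla s$ evaluated at $x+Z$, the marginal density satisfies

$$
M=E\psi(s),\qquad\nabla M=E[\psi'(s)\nabla s],\qquad\nabla^2M=E[\psi'(s)\Xi].\tag{19}
$$

The same formulas hold for $M_0$, with $\psi(s)$ replaced by $s$.

**(II) Bounds for $D$.** Let $Z'$ be an independent copy of $Z$. The Maurey–Pisier inequality (Pisier, 1986) states that

$$
E\|F(Z)-F(Z')\|\le\frac\pi2E\|F'(Z)Z'\|
$$

for a smooth map $F$ with Jacobian $F'$. Apply it to the gradient of a mollification of $s(x+\cdot)$. The Hessian is negative semidefinite, so its Hilbert–Schmidt norm is at most the absolute value of its trace. Passing to the limit and using $\|\nabla s\|=1$, we get

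$$
1-\|\nabla M_0\|^2=\tfrac12E\|\nabla s(x+Z)-\nabla s(x+Z')\|^2\le-\tfrac\pi2\nabla^2M_0.
$$

Hence the function (3) formed from $M_0$ is at most $-1/M_0^2$ wherever $M_0\ge1$.

By (18), (19) and concentration, $M-M_0$, its gradient and its Laplacian are $O(e^{-ct^2})$ on $K$. Thus, for some $T_0$,

$$
D(x)\le-\frac1{2t^2}\qquad(t\ge T_0).\tag{20}
$$

For $b\in\partial K$ with an inner unit normal $\nu$, put

$$
e(y)=\langle\nu,y-b\rangle-s(y).
$$

This function is convex and nonnegative, with $e(b)=0$. So $Ee(b+\tau Z)\le\varepsilon$ for $0\le\tau\le2$. In particular, $M(b)\ge E\psi(Z_1)-C\varepsilon\ge c$ for small $\varepsilon$.

Take $b$ nearest to $x$. Since $\log M+\|\cdot\|^2/2$ is convex and $\|\nabla M\|\le C$, we have $M(x)\ge ce^{-C|t|-t^2/2}$. On the other hand, $P(x+Z\in K)\le e^{-(t^-)^2/2}$, so (19) gives $|\nabla^2M(x)|\le C(1+|t|)e^{-(t^-)^2/4}$. Together with (20), this shows that

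$$
D(x)\le Ce^{(t^-)^2/3}\qquad\text{for all }x.\tag{21}
$$

**(III) Parameters far from the boundary.** Now let $t=s(\theta)$ and $X=\theta+Z$. By (18) and concentration, $Ee^{5(s(X)^-)^2/12}\le C$. Hölder's inequality, (20) and (21) then give, for large $t$,

$$
\mathcal R(\theta,\delta_\psi)-p\le-ct^{-2}+Ce^{-ct^2}.
$$

Outside $K$ we have $X-\delta_{\rm mle}(X)=s(X)\nabla s(X)$. Therefore

$$
\mathcal R(\theta,\delta_{\rm mle})-p=E[s(X)^2-2s(X)\langle Z,\nabla s(X)\rangle;\,s(X)<0]\ge-Ce^{-ct^2}.\tag{22}
$$

This proves the risk bound for $t\ge T_1$, where $T_1$ depends only on $\psi$.

**(IV) Parameters near the boundary.** Consider any sequence of dimensions, sets and parameters with $\varepsilon\to0$ and $s(\theta)\to t\in[0,T_1]$. Write $\theta=b+s(\theta)\nu$, with $b$ a nearest boundary point, and define $e$ as above.

A bounded shift of a Gaussian law has a likelihood ratio with bounded second moment. Hence $e(\theta+\tau Z)$ and $e(\theta+\nu+\tau Z)$ tend to $0$ in probability, for each $\tau\in[1/2,2]$. Convexity and $\|\nabla s\|=1$ give

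$$
\|\nabla e(y)\|^2=2\langle\nu,\nabla e(y)\rangle\le2e(y+\nu),\qquad|\langle z,\nabla e(y)\rangle|\le2\{e(y+z/2)+e(y-z/2)\}.
$$

Apply these with $(y,z)=(X,Z)$ and $(y,z)=(X+Z',Z')$; all the standard deviations involved lie in $[1/2,2]$. In both cases $e(y)$, $\|\nabla e(y)\|$ and $\langle z,\nabla e(y)\rangle$ tend to $0$ in probability.

Put $Y=\langle\nu,X-b\rangle\sim N(s(\theta),1)$ and $n_\psi=\psi*\phi$. By (19) and the moment bounds of (I), the quantities

$$
M(X)-n_\psi(Y),\qquad\|\nabla M(X)-n_\psi'(Y)\nu\|,\qquad\nabla^2M(X)-n_\psi''(Y)
$$

tend to $0$ in $L^1$. The upper bound (21) is uniformly integrable, so Fatou's lemma gives

$$
\limsup\{\mathcal R(\theta,\delta_\psi)-p\}\le\mathfrak r(t,\xi_\psi)-1.
$$

The same moment bounds show that the expectation in (22) converges to $\mathfrak r(t,e_0)-1$. By Lemma 9 and continuity, $\mathfrak r(t,\xi_\psi)-\mathfrak r(t,e_0)$ is at most a negative constant on $[0,T_1]$. As the sequence was arbitrary, the risk bound holds for $s(\theta)\le T_1$ once $\varepsilon_0$ and $c_2$ are small.

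For compact $K$, the estimator $\delta_\psi$ is the unique Bayes estimator for a proper prior, and is therefore admissible. $\square$

**Remark 1.** If every boundary point of $K$ lies on a ball of radius $a$ contained in $K$, then $\varepsilon(K)\le\sqrt{a^2+4p}-a\le2p/a$. Theorem 3 thus applies as soon as $a\ge2p/\varepsilon_0$.

If $K$ is a fixed compact convex body with a $C^1$ boundary, then $s$ is differentiable at the points of $\partial K$, uniformly over them. Hence $\varepsilon(K/\tau)\to0$ as $\tau\to0$. For $X\sim N_p(\theta,\tau^2I_p)$, the prior density $\psi(s(\theta)/\tau)$ therefore gives an admissible estimator dominating $\delta_{\rm mle}$ for all small $\tau$. Rescaling does not flatten a corner, so the theorem does not cover general polyhedral constraints.

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

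Amos, D.E. (1974). Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, **28**, 239–251.

Barletta, L. & Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, **9**, 1301–1309.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, **42**, 855–903.

Fourdrinier, D. & Marchand, É. (2010). On Bayes estimators with uniform priors on spheres and their comparative performance with maximum likelihood estimators for estimating bounded multivariate normal means. *Journal of Multivariate Analysis*, **101**, 1390–1399.

Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. *Statistics & Probability Letters*, **67**, 285–288.

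Kempthorne, P.J. (1988). Dominating inadmissible procedures using compromise decision theory. In *Statistical Decision Theory and Related Topics IV*, Vol. 1. Springer.

Marchand, É. & Perron, F. (2001). Improving on the MLE of a bounded normal mean. *Annals of Statistics*, **29**, 1078–1093.

Marchand, É. & Strawderman, W.E. (2004). Estimation in restricted parameter spaces: A review. In *A Festschrift for Herman Rubin*, IMS Lecture Notes–Monograph Series, **45**, 21–44.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics, **1206**, 167–241. Springer.

Rockafellar, R.T. (1970). *Convex Analysis.* Princeton University Press.

Shao, P.Y.-S. & Strawderman, W.E. (1996). Improving on the MLE of a positive normal mean. *Statistica Sinica*, **6**.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135–1151.

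van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems.* Lecture Notes in Statistics, **188**. Springer.
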